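# MULTICHANNEL HANKEL RANK BY ELIMINATION: SHORT PROOFS FOR COUNTING OSCILLATORY MODES AND RECOVERING THEIR LOADINGS

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

A recording made of $n$ exponential atoms, with distinct non-zero poles and non-zero loading vectors, has a block-Hankel matrix of rank $n$ once the window and the number of columns are both at least $n$. Bernadotte and Menshikov base their count of oscillatory modes on this theorem.

We prove it from one identity. A filter of length $n$ keeps one atom and deletes the others. Applied to the columns and then to the rows, these filters produce a diagonal matrix. No determinant, independence of Vandermonde vectors or rank inequality is quoted.

The two accompanying theorems also receive direct proofs. Under arbitrary noise, every threshold in the oracle interval gives the exact count when the weakest signal eigenvalue exceeds four times the noise floor. Without noise, with frequencies in $(0,\pi)$ and one more row per channel, the poles are recovered exactly and the real loadings up to sign. The ingredients are classical, and the contribution is a multichannel argument with fewer steps and prerequisites.

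**Keywords** Multichannel singular spectrum analysis · Hankel embedding · Rank · Lagrange interpolation · Noise floor · Spatial loadings

## 1 Introduction

Sensors that observe the same few oscillations produce a trajectory matrix of low rank, and the rank tells how many oscillations there are. The main result of Bernadotte and Menshikov [1] makes this precise. Their Theorem 1 computes the rank, and their Theorem 2 shows when thresholding recovers it in noise. Their Theorem 3 then reads the loadings from the signal subspace.

The proofs in [1] are short, but they quote the independence of Vandermonde vectors and Weyl's inequality for singular values. The present article proves all three theorems, with the same numbering and under the same hypotheses, using neither result.

1. For $n$ distinct non-zero poles with non-zero loadings, window $L\ge n$ and $K\ge n$ columns, the rank is $n$. The proof is an explicit elimination that uses one identity twice (Theorem 1).
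2. For such a signal and arbitrary noise, the oracle threshold is exact when the weakest signal eigenvalue exceeds four times the floor. The proof is the triangle inequality and a count of dimensions (Theorem 2).
3. For $r$ noise-free sources with distinct poles, frequencies in $(0,\pi)$, non-zero loadings, $L\ge 2r+1$ and $K\ge 2r$, the same elimination yields the eigenvectors of the shift matrix and a formula for the amplitudes (Theorem 3).

### 1.1 Relation to earlier work

Deleting exponentials with a polynomial filter is Prony's idea [2], and the finite rank of their Hankel matrix goes back to Kronecker [3]. The fact is basic to singular spectrum analysis [4, 5] and is used to count sources in [6]. Scalar proofs proceed through a Vandermonde factorization and a rank inequality, as in [7], or through the solution space of a difference equation, as in [8]. Those two papers also cover several variables and repeated poles, respectively.

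A multichannel statement for poles on the unit circle appears in Barbotin, Hormati, Rangan and Vetterli [9, Proposition 2]. Its lower bound is read from one square corner of the matrix, which requires a channel that carries every atom. The proof in [1] removes this restriction by showing that two families of vectors are independent, one of them made of Kronecker products.

The closest antecedent of our proof is the classical fact that interpolation polynomials diagonalize the Hankel form of a scalar series. Such polynomials are standard tools for moment and Hankel matrices; see Laurent [10] and Mourrain [11]. For one channel our argument is this known diagonalization. What we add is that the channel may be chosen afresh for each atom, so that the multichannel theorem needs no further step.

Thresholds for Hankel singular values were derived from Weyl's inequality by Liu and Zhang [12] before [1]. Our dimension count is the device behind the Courant–Fischer theorem and the law of inertia [13], applied directly to the one pair of subspaces that matters. Reading poles from a shift is the ESPRIT and matrix-pencil method [14, 15].

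## 2 The multichannel embedding

Let $X$ be a recording with channels $x_1,\dots,x_m$ and times $t=1,\dots,N$. Fix a window $L$ and put $K=N-L+1$. The block-Hankel matrix $\mathcal H_L(X)$ has $m$ blocks of $L$ rows. Its entry in row $l$ of block $j$ and column $k$ is

$$x_j(l+k-1),\qquad 1\le l\le L,\quad 1\le k\le K.$$

We work over $\mathbb C$, which changes neither the rank nor the singular values of a real matrix. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros. The imaginary unit is $\mathrm i$.

## 3 Oscillatory model and rank

### 3.1 Atoms and their filters

The noise-free model is

$$x_j(t)=\sum_{h=1}^n c_{jh}\,z_h^{\,t},\tag{1}$$

with poles $z_h$ and loading vectors $c_h=(c_{1h},\dots,c_{mh})^\top$. For distinct poles, the *filter* $f_i=(f_{i1},\dots,f_{in})$ is the list of coefficients of the Lagrange polynomial

$$\prod_{h\ne i}\frac{z-z_h}{z_i-z_h}=\sum_{k=1}^n f_{ik}\,z^{k-1}.$$

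The product equals one at $z_i$ and zero at the other poles, so

$$\sum_{k=1}^n f_{ik}\,z_h^{\,k-1}=\delta_{ih}.\tag{2}$$

### 3.2 The rank

**Theorem 1 (Rank)** *Suppose that in* (1) *the poles are distinct and non-zero, no $c_h$ is zero, and $L,K\ge n$. Then $H=\mathcal H_L(X)$ has rank $n$, for any number of channels.*

*Proof.* Let $w_h$ be the vector with entry $c_{jh}z_h^{\,l}$ in row $l$ of block $j$. Column $k$ of $H$ is $\sum_h z_h^{\,k-1}w_h$, so the rank is at most $n$.

By (2), combining the first $n$ columns with the weights $f_h$ gives $w_h$. For each $i$ pick a channel $j$ with $c_{ji}\ne0$. By (2) again, combining the first $n$ rows of block $j$ with the weights $f_i$ sends $w_h$ to $c_{ji}z_i\,\delta_{ih}$. Combinations of columns and rows thus turn $H$ into an $n\times n$ diagonal matrix with no zero on its diagonal, so the rank is at least $n$. □

### 3.3 Real sources

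Let $X=AS$, where $A$ has real columns $a_1,\dots,a_r$ and the rows of $S$ are

$$s_k(t)=e^{\gamma_kt}\sin(\omega_kt+\phi_k),\qquad 0<\omega_k<\pi.$$

Put $z_k=e^{\gamma_k+\mathrm i\omega_k}$ and $\theta_k=\phi_k-\pi/2$. Then $s_k(t)=\operatorname{Re}(e^{\mathrm i\theta_k}z_k^t)$, and the vector of channels is

$$x(t)=\sum_{k=1}^r\big(c_kz_k^t+\bar c_k\bar z_k^{\,t}\big),\qquad c_k=\tfrac12e^{\mathrm i\theta_k}a_k.\tag{3}$$

**Corollary 1 (Number of modes)** *Let the $z_k$ take $\mu$ distinct values, and suppose that for each value the corresponding $c_k$ have a non-zero sum. If $L,K\ge2\mu$, then $\mathcal H_L(AS)$ has rank $2\mu$.*

*Proof.* Collect equal poles in (3). There remain $\mu$ poles above the real axis and their $\mu$ conjugates below it, all with non-zero loadings. Apply Theorem 1. □

## 4 Counting the modes in noise

For a threshold $\tau\ge0$, the count $\widehat d_{\rm osc}(X;L,\tau)$ is the number of singular values of $\mathcal H_L(X)$ that exceed $\tau$.

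**Theorem 2 (Oracle separation)** *Let $X=X^{\rm sig}+E$, where $X^{\rm sig}$ satisfies the hypotheses of Theorem 1 with $n=2\mu\ge2$ and $E$ is arbitrary. Put*

$$\lambda_i=\sigma_i(\mathcal H_L(X^{\rm sig}))^2/K,\qquad \rho=\|\mathcal H_L(E)\|_2^2/K.$$

*Then $\lambda_{2\mu}>0=\lambda_{2\mu+1}$. If $\lambda_{2\mu}>4\rho$, every $\tau\ge0$ with*

$$\rho<\tau^2/K<\big(\sqrt{\lambda_{2\mu}}-\sqrt\rho\,\big)^2\tag{4}$$

*gives $\widehat d_{\rm osc}(X;L,\tau)=2\mu$. Such thresholds exist exactly when $\lambda_{2\mu}>4\rho$.*

*Proof.* Write $H=\mathcal H_L(X^{\rm sig})$, $G=\mathcal H_L(X)$, $\alpha=\sigma_{2\mu}(H)$ and $\nu=\|G-H\|_2$. Theorem 1 gives $\alpha>0=\sigma_{2\mu+1}(H)$. The interval (4) is non-empty exactly when $\nu^2<(\alpha-\nu)^2$, that is, when $\alpha>2\nu$, or $\lambda_{2\mu}>4\rho$. In that case (4) reads $\nu<\tau<\alpha-\nu$.

Let $Z=\ker H$, of dimension $K-2\mu$. Let $V\subset\mathbb C^K$ be spanned by the right singular vectors of $G$ counted by $\widehat d_{\rm osc}$. Expansion in singular vectors shows, for unit vectors $v$, that $\|Gv\|>\tau$ on $V$, that $\|Gv\|\le\tau$ on $V^\perp$, and that $\|Hv\|\ge\alpha$ on $Z^\perp$.

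(a) A unit $v\in Z$ has $\|Gv\|\le\nu<\tau$. Hence $V\cap Z=\{0\}$, and $\dim V\le2\mu$.

(b) A unit $v\in Z^\perp$ has $\|Gv\|\ge\alpha-\nu>\tau$. Hence $V^\perp\cap Z^\perp=\{0\}$, and $\dim V\ge2\mu$. □

**Estimated thresholds.** Step (a) uses only $\nu<\tau$, and step (b) only $\tau<\alpha-\nu$. Both hold for each realization separately, so $\tau$ may depend on the data. Taking $\tau=(K\widehat t\,)^{1/2}$ gives Proposition 1 of [1]: a level $\widehat t>\rho$ never over-counts, and it is exact if also $\lambda_{2\mu}>(\sqrt{\widehat t}+\sqrt\rho\,)^2$.

## 5 Poles and spatial loadings

For a matrix or vector with $m$ blocks of rows, the superscript $\uparrow$ deletes the last row of each block and $\downarrow$ deletes the first. The superscript $+$ denotes the pseudoinverse.

**Theorem 3 (Recovery of the loadings)** *Let $X=AS$ be as in Section 3.3, with distinct $z_1,\dots,z_r$, no zero $a_k$, $L\ge2r+1$ and $K\ge2r$. Put $z_{r+k}=\bar z_k$, and let $U$ contain the $2r$ leading left singular vectors of $H=\mathcal H_L(X)$.*

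*(i) The matrix $\Phi=(U^\uparrow)^+U^\downarrow$ has eigenvalues $z_1,\dots,z_{2r}$.*

*(ii) The equations $x_j(t)=\sum_{h=1}^{2r}C_{jh}z_h^t$, for $j\le m$ and $t=1,\dots,N$, have exactly one solution, namely*

$$C_{jh}=z_h^{-1}\sum_{t=1}^{2r}f_{ht}\,x_j(t).\tag{5}$$

*(iii) For $k\le r$, column $k$ of $C$ is $c_k=\frac12e^{\mathrm i\theta_k}a_k$. The angle $\widehat\theta_k=\frac12\arg(c_k^\top c_k)$ equals $\theta_k$ modulo $\pi$, and, with a common sign,*

$$a_k=\pm2\operatorname{Re}\big(e^{-\mathrm i\widehat\theta_k}c_k\big),\qquad s_k(t)=\pm\operatorname{Re}\big(e^{\mathrm i\widehat\theta_k}z_k^t\big).$$

*If $a_k$ is known to have positive entries, this determines the sign.*

*Proof.* By (3), Theorem 1 applies with $n=2r$, so the columns of $U$ span the column space of $H$.

(i) The matrix $H^\uparrow$ is block-Hankel with window $L-1\ge n$ and has rank $n$ by Theorem 1. Its columns are combinations of the $n$ columns of $U^\uparrow$, so $(U^\uparrow)^+U^\uparrow=I$. Each $w_h$ is a non-zero combination of columns of $H$, hence $w_h=Uu_h$ with $u_h\ne0$. Since $w_h^\downarrow=z_hw_h^\uparrow$,

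$$\Phi u_h=(U^\uparrow)^+w_h^\downarrow=z_h(U^\uparrow)^+U^\uparrow u_h=z_hu_h.$$

These are $n$ distinct eigenvalues of an $n\times n$ matrix.

(ii) A solution is given by (3). For any solution, combining the first $n$ equations of channel $j$ with the weights $f_h$ gives (5), by (2).

(iii) The column is read from (3). Then $c_k^\top c_k=\frac14e^{2\mathrm i\theta_k}\|a_k\|^2\ne0$, so $e^{\mathrm i\widehat\theta_k}=\pm e^{\mathrm i\theta_k}$. Substitution gives both formulas. □

## 6 Examples and limits

### 6.1 The elimination on two channels

Take $x_1(t)=1+2^t$, $x_2(t)=2^t+3^t$ and $L=K=3$. Neither channel contains all three atoms. The filters for the poles $1,2,3$ are $(3,-\frac52,\frac12)$, $(-3,4,-1)$ and $(1,-\frac32,\frac12)$. Choosing channels $1,1,2$ for the three atoms gives

$$
\begin{bmatrix}3&5&9\\5&9&17\\9&17&33\\5&13&35\\13&35&97\\35&97&275\end{bmatrix}
\xrightarrow{\ \text{columns}\ }
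\begin{bmatrix}1&2&0\\1&4&0\\1&8&0\\0&2&3\\0&4&9\\0&8&27\end{bmatrix}
\xrightarrow{\ \text{rows}\ }
\begin{bmatrix}1&0&0\\0&2&0\\0&0&3\end{bmatrix}.
$$

### 6.2 Shorter windows

Some atoms can be deleted by combining channels, which shortens the filter. Conditions of the resulting type are known from spatial smoothing in array processing [16, 17].

**Proposition 1 (Shorter windows)** *If the loading vectors span a space of dimension $R$, the hypothesis $L\ge n$ of Theorem 1 can be replaced by $L\ge n-R+1$.*

*Proof.* Only the row step changes. Extend $c_i$ to a basis of that space with $R-1$ other loading vectors. Choose $b\in\mathbb C^m$ with $b^\top c_i=1$ and $b^\top c_h=0$ for those $R-1$ vectors. Let $g(z)=\sum_l g_lz^{l-1}$ be the product of $(z-z_h)/(z_i-z_h)$ over the remaining $n-R$ indices $h\ne i$. Give row $l$ of block $j$ the weight $b_jg_l$. This combination sends $w_h$ to $(b^\top c_h)\,z_h\,g(z_h)=z_i\delta_{ih}$. □

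### 6.3 The constant four

The condition $\lambda_{2\mu}>4\rho$ cannot be relaxed to include equality, even for a rule that is told $\lambda_{2\mu}$ and $\rho$. Take one channel, $L=K=8$, $p(t)=\sin(\pi t/4)$ and $q(t)=\sin(\pi t/2)$. The poles are distinct eighth roots of unity, so the vectors $(1,z,\dots,z^7)$ are orthogonal with squared norm $8$. Each atom has an amplitude of modulus $\frac12$ and therefore contributes one singular value, equal to $4$.

The recording $p+q/2$ is the one-mode signal $p$ with noise $q/2$. It is also the two-mode signal $p+q$ with noise $-q/2$. In both cases $\lambda_{2\mu}=2$ and $\rho=\frac12$, so no rule with these inputs is correct in both.

## 7 Discussion

The whole argument uses identity (2), elementary linear algebra and the singular value decomposition that defines the count and the matrix $U$. Table 1 compares its steps with those of [1].

**Table 1:** What the proofs use.

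| Statement | Proof in [1] | Present proof |
|---|---|---|
| Theorem 1 | Kronecker-product factorization; quoted Vandermonde independence; independence of the left and right factors; rank of their product | Identity (2), on columns and on rows |
| Theorem 2 | Theorem 1; quoted Weyl inequality | Theorem 1; triangle inequality; dimension count |
| Theorem 3 | Factorization; repeated independence argument; similarity transformation; Vandermonde rank | Theorem 1; explicit eigenvectors; identity (2) |

The gain is modest, because the earlier proofs were already brief. For Theorem 2 it lies in the prerequisites and not in the printed length. For Theorem 1 the proof has fewer steps than the multichannel proofs known to us, but for a single channel it does not improve on the classical diagonalization, and we cannot exclude that its multichannel form has been noticed before.

The results have the same scope as in [1]. The poles are simple, the oracle interval depends on the unknown signal and noise, and exact recovery of the loadings assumes no noise. The estimates of the noise floor and of the signal eigenvalues in [1] are neither used nor reproved here.
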